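# Online Asymmetric Active Learning for All Costs at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies weighted mistake bounds for online linear classification when labels must be queried. Zhang, Yang and Srinivasan (KDD 2016) bound the weighted mistakes of an asymmetric query model for one pair of costs, fixed before the run. We give a polynomial-time learner that outputs one score per example and makes one sequence of queries. For every cost ratio, thresholding this score has expected cost $M$ satisfying

$$M\le L+\big(U+O(\log(U+2))\big)\sqrt M ,$$

where $L$ and $U$ are the cost-weighted hinge loss and the scaled norm of any linear comparator. The bound does not depend on the horizon or the dimension, and the learner is told neither the costs nor $L$ nor $U$. The coefficient $U$ is necessary even for a learner that knows the costs and sees every label. For known costs, a simpler learner improves every term of the earlier bound. We also cover the whole stream under a hard budget, with optimal dependence on the budget.

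**Keywords:** Online Learning; Query Budget; Cost-Sensitive Classification; Mistake Bounds; F-score

## 1. INTRODUCTION

On an imbalanced stream, a missed positive and a false alarm rarely cost the same, and their ratio is often unknown while the stream is being processed. Different users may have different ratios. The ratio that maximizes the F-score depends on the best attainable F-score, which is itself unknown. The usual remedy is to train once for each candidate ratio. This is expensive under a query budget, because each run asks for its own labels.

Zhang, Yang and Srinivasan [19, Theorem 2] showed that a Perceptron with different query probabilities on the two sides of its boundary satisfies a weighted mistake bound. Their theorem has three limitations: (i) a run covers one pair of costs; (ii) the comparator's hinge losses on the two classes receive the same coefficient, however unequal the costs; (iii) the guarantee ends when the budget does.

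We make three contributions. First, for known costs, we weight each class's hinge loss by its own cost and halve the norm term (Theorem 1). Second, and mainly, we show that one untuned run achieves this for all costs and all comparators, up to a lower-order change in the norm (Theorem 2). It extends to the whole stream under a hard budget. Third, we prove that the leading constant is exactly optimal, and that the dependence on the budget is optimal up to a constant factor (Theorem 3).

Section 2 reviews earlier work. Section 3 presents and analyzes the learners, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. RELATED WORK

Randomized margin-based queries for the Perceptron are due to Cesa-Bianchi, Gentile and Zaniboni [3]. Zhao and Hoi [21] combined them with cost-weighted updates, and [19] made the queries asymmetric. The second-order method of [20] uses both asymmetries. Its cost bound multiplies the weighted hinge loss by the cost ratio and contains a term that depends on the learner's iterates. All of these methods fix the costs in advance.

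Randomized prediction is a standard way to sharpen mistake bounds [13]. Van der Hoeven [16] pays for gradient steps with the gap between a surrogate loss and the mistake probability, and [17] extends this to partial feedback. Theorem 1 combines that idea with the updates of [21] and the query model of [19].

Serving many losses with one forecast is the goal of omniprediction [9] and U-calibration [10]. Okoroafor, Kleinberg and Kim [12] obtain online regret $O(\sqrt{T\log T})$ plus that of an oracle. Dwork et al. [6] obtain $O(\sqrt T)$ for kernel classes. Liu, Luo and Ratliff [11] study mixable proper losses, a class that excludes weighted mistakes. These works observe every label. Moreover, an overhead of $\sqrt T$ would destroy a Perceptron-type bound, which stays finite on separable streams.

The closest construction is that of Gibbs and Tibshirani [8], who train one classifier per cost and merge the classifiers in groups on i.i.d. data. We borrow this architecture. Our merge rule works on arbitrary streams and balances bets in the manner of defensive forecasting [18] and forecast hedging [7]. We also use exponential weights with doubling [4], a randomly shifted dyadic partition [1], and sampling within blocks [2]. The new point is that merging needs labels only when the classifiers are not unanimous, and costs only $O(\sqrt M)$, whatever the horizon and the comparator's norm.

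## 3. ONLINE ACTIVE LEARNING WITH UNKNOWN COSTS

The stream $(\mathbf x_t,y_t)$, $t=1,\dots,T$, is arbitrary but fixed in advance, with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|_2\le R$ and $y_t\in\{0,1\}$. Label 0 is the negative class. In each round the learner predicts, possibly at random, and then decides whether to query ($Z_t=1$). Let $T_B$ be the round of the $B$-th query, or the last round if there is no such query.

We index the false-positive cost $c_+$ and the false-negative cost $c_-$ by $\gamma=\ln(c_+/c_-)$, and put

$$\theta=\theta(\gamma)=\frac1{1+e^{-\gamma}}=\frac{c_+}{c_++c_-}.$$

Predicting 1 with probability $a$ has normalized cost

$$C_\gamma(a,y)=\theta a(1-y)+(1-\theta)(1-a)y .$$

The expected cost of predictions $\hat y_t$ is $M_\gamma=\mathrm E\sum_{t\le T_B}C_\gamma(\hat y_t,y_t)$.

A *comparator* is a function $f(\mathbf x)=b+\mathbf v^\top\mathbf x$ with offset $b\in[0,1]$ and scaled norm $U=R\|\mathbf v\|_2$. Its hinge loss $h_t$ is $\max(0,1-f(\mathbf x_t))$ if $y_t=1$, and $\max(0,f(\mathbf x_t))$ if $y_t=0$. Define

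$$H_y=\mathrm E\sum_{t\le T_B:\ y_t=y}h_t,\qquad L_\gamma=(1-\theta)H_1+\theta H_0 .$$

Both $\ln\theta$ and $\ln(1-\theta)$ are 1-Lipschitz in $\gamma$. Hence

$$C_\gamma\le e^{|\gamma-\gamma'|}C_{\gamma'},\qquad L_\gamma\le e^{|\gamma-\gamma'|}L_{\gamma'} .\tag{1}$$

### 3.1 Query Models for Known Costs

We first put Theorem 2 of [19] in this notation. It involves a vector $\mathbf u$, margins $\xi_\pm$, and the factor $\alpha=\max_\pm(c_\pm+R^2/2)/\xi_\pm$. We may assume that the two ratios are equal, since shrinking one margin until they are keeps $\alpha$ and does not increase the loss. Substitute $f(\mathbf x)=(\xi_++\mathbf u^\top\mathbf x)/(\xi_++\xi_-)$ and divide by $c_++c_-$. With sums up to the random time $T_B$ read in expectation, the theorem becomes

$$M_\gamma\le(1+\delta)(H_1+H_0)+\frac{(1+\delta)^2}{2\delta}U^2,\tag{2}$$

where $\delta=R^2/(c_++c_-)$ and the offset is $b=(c_++R^2/2)/(c_++c_-+R^2)$.

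Our building block, called a *unit*, has parameters $\gamma$, $\delta>0$ and $b$. Starting from $\mathbf w_0=0$, it computes

$$z_t=(1+\delta)b-\theta\delta+\mathbf w_{t-1}^\top\mathbf x_t,\qquad q_t=\min(1,\max(0,z_t)),$$

and predicts 1 with probability $q_t$. It requests the query probability

$$\pi_t=\begin{cases}\dfrac{(1-\theta)\delta}{(1-\theta)\delta+|z_t|}&z_t<0,\\[2mm] 1&0\le z_t\le1,\\[1mm] \dfrac{\theta\delta}{\theta\delta+z_t-1}&z_t>1.\end{cases}\tag{3}$$

This has the form $c_\pm/(c_\pm+\text{margin})$ of [19], with the margin rescaled and measured from the interval $[0,1]$. The label may actually be queried with any probability $\rho_t\ge\pi_t$ determined by the past and $\mathbf x_t$. The update is

$$\mathbf w_t=\mathbf w_{t-1}+\frac{2\delta Z_t}{R^2\rho_t}(y_t-\theta)\,\mathbf x_t\,\mathbb I(q_t\ne y_t).\tag{4}$$

**THEOREM 1.** *For every comparator with offset $b$, the unit satisfies*

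$$M_\gamma\le(1+\delta)\big[(1-\theta)H_1+\theta H_0\big]+\frac{(1+\delta)^2}{4\delta}U^2 .$$

**Remark:** For every choice of $c_+$ and $c_-$, each coefficient is strictly smaller than in (2). The gain is unbounded. Take $B=T$ and repeat one vector of norm $R$, with half of the labels positive. Every comparator has $H_1+H_0\ge T/2$, while one with $U\le1$ has $L_\gamma=\theta T/2$. The proof is in the appendix.

### 3.2 One Query Model for All Costs

We now seek a score $p_t$ such that $\hat y_t=\mathbb I(p_t>\gamma)$ is good at cost $\gamma$, for every $\gamma$ in a range $\Lambda=[\gamma_0,\gamma_0+D)$. Here $D\ge1$ is a power of two and $T\ge2$. Running many units does not by itself give such a score, because a unit with a high false-positive cost may predict 1 while a unit with a low one predicts 0.

**Units.** We run a unit $u=(i,k,m)$ for all integers $i,k,m$ such that $1\le i\le\lceil\log_4T\rceil$, $1\le m<2^i$ and $k2^{-i}\in[\gamma_0-D-2,\gamma_0+2D+2]$. Its cost parameter is $k2^{-i}$, its offset is $1/2$, and its $\delta$ solves $\delta/(1+\delta)=m2^{-i}$. It uses the features $(\mathbf x_t,R/\sqrt m)$, with norm bound $R\sqrt{1+1/m}$.

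A round is *settled* if all units have $q_t=0$ or all have $q_t=1$. Otherwise it is *contested*.

**Leaves.** Draw $\omega$ uniformly from $[0,D)$. The root is the interval $[\gamma_0-\omega,\gamma_0-\omega+2D)$, which contains $\Lambda$. Dyadic intervals are obtained from it by repeated halving. For such an interval $I$, write $\gamma_I$ for its midpoint and $\theta_I=\theta(\gamma_I)$. We maintain a partition of the root into dyadic *leaves*, initially of length 1.

A new leaf $I$ of length $2^{-j}$ starts with a counter $Y_I=0$. It gives unit $(i,k,m)$ the weight $4^{-|i-j|}m^{-2}$ if $|k2^{-i}-\gamma_I|\le2^{-i}+2^{-j}$, and weight 0 otherwise. For each $i$, at most $5\cdot2^{|i-j|}$ values of $k$ qualify. The total initial weight is therefore at most $15\sum_m m^{-2}<25$.

In each round, the leaf computes the weighted mean $\bar q_{I,t}$ of the units' values $q_t$. It votes 1 with that probability, and 0 otherwise.

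**Merging.** Working upward from the leaves, each node outputs a *cut*. Its leaves to the left of the cut hold decision 1, and its other leaves hold decision 0. A leaf outputs its right endpoint if it votes 1, and its left endpoint otherwise.

Every dyadic $J$ has an account $W_{J,I}$ for each dyadic $I\subsetneq J$, with initial value $(|I|/|J|)^2$. For each $J$ these values sum to 1. Only accounts that have changed need to be stored.

An internal node $J$ receives cuts $p'\le\gamma_J\le p''$ from its two halves. If they are equal, it outputs that cut. Otherwise, the leaves in $[p',\gamma_J)$ hold 0 and those in $[\gamma_J,p'')$ hold 1. Summing over current leaves, put

$$V'=\sum_{I\subseteq[p',\gamma_J)}W_{J,I}(\theta_J-\theta_I),\qquad V''=\sum_{I\subseteq[\gamma_J,p'')}W_{J,I}(\theta_I-\theta_J).$$

With probability $V''/(V'+V'')$, the node outputs $p''$, which flips the first group. Otherwise it outputs $p'$, which flips the second group. When the label $y$ arrives, the account of each leaf flipped at $J$ is multiplied by

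$$r_{J,I}(y)=\frac{\theta_I^{\,y}(1-\theta_I)^{1-y}}{\theta_J^{\,y}(1-\theta_J)^{1-y}}=1+\frac{(\theta_I-\theta_J)(y-\theta_J)}{\theta_J(1-\theta_J)} .\tag{5}$$

On a settled round all votes agree, and no leaf is flipped.

**Algorithm 1: All-Cost Asymmetric Active Learning.** In each round $t\le T_B$:

1. Compute $q_t^u$ and $\pi_t^u$ for every unit $u$.
2. Draw the votes and merge them. Output the root's cut, clipped to $[\gamma_0,\gamma_0+D]$, as the score $p_t$.
3. Query with probability $\rho_t$, where $\rho_t=1$ on contested rounds and $\rho_t=\max_u\pi_t^u$ on settled rounds.
4. Update every unit by (4).
5. If the round is contested, update the accounts by (5). Then, for each leaf $I$:
   - multiply the weight of each unit $u$ by $\exp(-|I|\,C_{\gamma_I}(q_t^u,y_t))$;
   - add $C_{\gamma_I}(\bar q_{I,t},y_t)$ to $Y_I$;
   - if $Y_I\ge|I|^{-2}$, replace $I$ by its two halves for the next round.

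There are $O(DT)$ units and $O(D\sqrt T)$ leaves, so the running time is polynomial in $T$, $D$ and $d$. The algorithm needs $T$ only as an upper bound on the stream length.

**THEOREM 2.** *There is an absolute constant $\kappa$ such that, for every $\gamma\in\Lambda$ and every comparator, the predictions $\mathbb I(p_t>\gamma)$ of Algorithm 1 satisfy*

$$M_\gamma\le L_\gamma+A\sqrt{M_\gamma},\qquad A=U+\kappa\ln(U+2).\tag{6}$$

*If $\Lambda\supseteq[-\ln T,\ln T]$, this holds for every $\gamma\in\mathbb R$.*

**Remark:** By the AM-GM inequality, (6) implies

$$M_\gamma\le(1+\delta)L_\gamma+\frac{(1+\delta)^2}{4\delta}A^2\qquad\text{for all }\delta>0 .$$

We have $A<\sqrt2\,U$ once $U$ exceeds an absolute constant. For such comparators, one run improves every term of (2) for all $c_\pm$ and $\xi_\pm$ together. For smaller $U$, Theorem 1 gives the improvement one cost at a time.

As in [19], each learner is evaluated up to its own $T_B$, and we do not claim that step 3 queries less often than their rule. Corollary 1 below controls the labels and covers all $T$ rounds.

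The proof uses two lemmas. Queries, votes and merges use independent coins. Let $\mathcal G$ be generated by $\omega$ and all the query coins. Given $\mathcal G$, the units, leaves, weights, counters and $T_B$ are fixed, because none of them depends on a vote or a merge.

Let $\mathcal T_I$ be the set of contested rounds $t\le T_B$ in which $I$ is a leaf. From now on, $Y_I$ denotes the final value of the counter, or 0 if $I$ is never a leaf. Let $X_I$ be the total $C_{\gamma_I}$-cost over $\mathcal T_I$ of the decisions that the root assigns to $I$. If $J_l$ is the ancestor of $I$ of length $2^l|I|$, put

$$g_l=\frac{|\gamma_I-\gamma_{J_l}|}{|I|},\qquad G_I=\sum_{l\ge1}\frac{l\ln4}{g_l},$$

where the sum ends at the root.

**LEMMA 1.** $\mathrm E[X_I\mid\mathcal G]\le Y_I+G_I/|I|$.

**PROOF.** Fix a node $J$ and a round, and let $\zeta=(y_t-\theta_J)/(\theta_J(1-\theta_J))$. By (5), the sum of the accounts of $J$ changes by $-\zeta V'$ if it outputs $p''$, and by $\zeta V''$ if it outputs $p'$. These outcomes have probabilities proportional to $V''$ and $V'$, so the expected change is zero. The accounts are positive and initially sum to 1. Hence their final values satisfy $\mathrm E[W_{J,I}\mid\mathcal G]\le1$.

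Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we have

$$\ln r_{J,I}(y)=(\gamma_I-\gamma_J)(y-\theta_I)+\mathrm{kl}(\theta_I\|\theta_J)\ge(\gamma_I-\gamma_J)(y-\theta_I).$$

If $\gamma_I<\gamma_J$, a flip goes from 0 to 1 and changes the cost by $\theta_I-y$. If $\gamma_I>\gamma_J$, it goes from 1 to 0 and changes the cost by $y-\theta_I$. In both cases the change is at most $\ln r_{J,I}(y)/|\gamma_I-\gamma_J|$.

All flips of $I$ at $J_l$ therefore add at most $\ln(4^lW_{J_l,I})/(g_l|I|)$ to its cost. By Jensen's inequality, the conditional expectation of this quantity is at most $l\ln4/(g_l|I|)$. The votes themselves have conditional expected cost $Y_I$. Summing over the ancestors proves the lemma. □

Fix $\gamma\in\Lambda$. For $j\ge0$, let $I_j$ be the dyadic interval of length $2^{-j}$ that contains $\gamma$. Below, $O(\cdot)$ hides only absolute constants.

**LEMMA 2.** $(\mathrm E\,G_{I_j}^3)^{1/3}=O(1)$.

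**PROOF.** If $J_l$ is not the root, its length divides $D$, so the position of $\gamma$ within $J_l$ is uniform. Within the root, the position has density at most $1/D$. In both cases the density is at most $2/|J_l|$.

The variable $g_l$ takes values $k-\frac12$ with $k\ge1$. Each value corresponds to a set of positions of length at most $2|I_j|$, and so has probability at most $2^{2-l}$. Thus

$$\mathrm E\,g_l^{-3}\le2^{2-l}\sum_{k\ge1}(k-\tfrac12)^{-3}\le36\cdot2^{-l}.$$

By Minkowski's inequality, $(\mathrm E\,G_{I_j}^3)^{1/3}\le\sum_{l\ge1}l\ln4\,(36\cdot2^{-l})^{1/3}<\infty$. □

**PROOF OF THEOREM 2.** Write $\mathcal T_j,Y_j,G_j$ for the quantities of $I_j$, and let $\mathcal E_j\in\mathcal G$ be the event $\mathcal T_j\ne\emptyset$. The sets $\mathcal T_j$ partition the contested rounds up to $T_B$. The splitting rule gives $Y_j\le4^j+1\le2\cdot4^j$.

On settled rounds, the learner and all units make the same prediction. Let $K$ be its total $C_\gamma$-cost on those rounds up to $T_B$. Define

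$$S=\mathrm E\Big[K+\sum_jY_j\Big]\le T,\qquad s=\max(1,\sqrt S),$$

and let $i$ be the integer with $s\le2^i<2s$.

For $j\ge1$, the event $\mathcal E_j$ implies $Y_{j-1}\ge4^{j-1}$. Markov's inequality gives $\Pr(\mathcal E_j)\le\min(1,4^{i-j+1})$. Splitting the following sum at $j=i$, we obtain

$$\sum_{j\ge0}2^j\Pr(\mathcal E_j)^{2/3}\,(1+|i-j|)=O(2^i)=O(s).\tag{7}$$

*Step 1: the score against the votes.* We have $|\gamma-\gamma_{I_j}|\le2^{-j-1}$ and $\exp(2^{-j-1})\le1+2^{-j}$. By (1) and Lemma 1,

$$M_\gamma\le\mathrm EK+\sum_j(1+2^{-j})\,\mathrm E\big[(Y_j+2^jG_j)\mathbb I_{\mathcal E_j}\big]\le S+2\sum_j2^j\,\mathrm E\big[(1+G_j)\mathbb I_{\mathcal E_j}\big].$$

By Hölder's inequality and Lemma 2, the last expectation is $O(\Pr(\mathcal E_j)^{2/3})$. So (7) gives

$$M_\gamma\le S+O(s).\tag{8}$$

*Step 2: choosing a unit.* Steps 2 and 3 prove that

$$S\le L_\gamma+\big(U+O(\ln(U+2))\big)\sqrt S.\tag{9}$$

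Put $\bar U=U+2$. If $\sqrt S\le\bar U$, then (9) is immediate. So assume $s=\sqrt S>\bar U$, which gives $2\le i\le\lceil\log_4T\rceil$.

Let $\gamma'=k2^{-i}$ be a multiple of $2^{-i}$ nearest to $\gamma$. Let $m=\lceil2^i\bar U/(2s)\rceil$ and $\beta=m2^{-i}$. Then

$$|\gamma-\gamma'|\le\frac1{2s},\qquad\frac{\bar U}2\le m\le\bar U+1,\qquad\frac{\bar U}{2s}\le\beta\le\frac{\bar U}{2s}+\frac1s<1 .$$

Thus $u=(i,k,m)$ is one of the units, and its choice is not random.

On this unit's features, $f$ has offset $1/2$ and weight vector $(\mathbf v,(b-\frac12)\sqrt m/R)$. Its squared scaled norm is at most

$$(1+1/m)(U^2+m/4)\le U^2+2U+(U+4)/4\le\bar U^2 .$$

Let $M^u_\gamma=\mathrm E\sum_{t\le T_B}C_\gamma(q^u_t,y_t)$. Theorem 1 applies because $\rho_t\ge\pi_t^u$. Dividing it by $1+\delta=1/(1-\beta)$ gives

$$(1-\beta)M^u_{\gamma'}\le L_{\gamma'}+\frac{\bar U^2}{4\beta}\le L_{\gamma'}+\frac{\bar Us}2 .$$

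Applying (1) to both sides yields

$$e^{-1/s}(1-\beta)M^u_\gamma\le L_\gamma+\bar Us/2.\tag{10}$$

*Step 3: the votes against the unit.* Fix $j$ and let $\eta=2^{-j}$. At leaf $I_j$, unit $u$ starts with a share $\nu_j\ge4^{-|i-j|}m^{-2}/25$ of the total weight.

For $x\in[0,1]$ we have $e^{-\eta x}\le1-\eta(1-\eta/2)x$. So over $\mathcal T_j$, the total weight is multiplied by at most $\exp(-\eta(1-\eta/2)Y_j)$. The total is always at least the weight of $u$, and hence

$$(1-\eta/2)Y_j\le\sum_{t\in\mathcal T_j}C_{\gamma_{I_j}}(q^u_t,y_t)+\frac{\ln(1/\nu_j)}\eta .$$

Multiply by $e^{-\eta/2}\ge1-\eta/2$, apply (1), and use $\eta Y_j\le2^{j+1}$. Since $Y_j=0$ outside $\mathcal E_j$, we get

$$Y_j\le\sum_{t\in\mathcal T_j}C_\gamma(q^u_t,y_t)+2^j\big(2+\ln(1/\nu_j)\big)\mathbb I_{\mathcal E_j}.$$

Sum over $j$, add $K$, and take expectations. By (7) and $m\le\bar U+1$,

$$S\le M^u_\gamma+O(s\ln\bar U).$$

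Now multiply by $e^{-1/s}(1-\beta)$, which is positive, at most 1, and at least $1-\bar U/(2s)-2/s$. Using (10) and $S=s^2$, we obtain

$$S-\bar Us/2-2s\le L_\gamma+\bar Us/2+O(s\ln\bar U).$$

This is (9).

*Step 4: conclusion.* Take $\kappa$ large enough, so that in particular $A\ge1$. There are three cases.

- If $M_\gamma\le1$, then (6) holds because $M_\gamma\le\sqrt{M_\gamma}$.
- If $M_\gamma\le S$, then (6) follows from (9), because $\{x\ge0:x\le L_\gamma+A\sqrt x\}$ is an interval containing 0.
- Otherwise $s\le\sqrt{M_\gamma}$, and (6) follows from (8) and (9).

Finally, suppose $\Lambda\supseteq[-\ln T,\ln T]$ and $\gamma\notin\Lambda$. If $\gamma<\gamma_0$, the prediction is always 1, and $M_\gamma\le e^\gamma T\le1$. If $\gamma\ge\gamma_0+D$, it is always 0, and $M_\gamma\le e^{-\gamma}T\le1$. So (6) holds for these thresholds too. □

We next remove the stopping time. In the rest of this section and in Section 4, $M_\gamma$, $H_y$ and $L_\gamma$ are summed over all $T$ rounds.

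**COROLLARY 1.** *Let $2\le B\le T$ and $n=\lceil T/B\rceil$. There is a learner that makes at most $B$ queries and whose scores satisfy, for every $\gamma\in\mathbb R$ and every comparator,*

$$M_\gamma\le L_\gamma+A\sqrt{nM_\gamma},\qquad\text{and hence}\qquad M_\gamma\le L_\gamma+A\sqrt{nL_\gamma}+nA^2 .$$

**PROOF.** Cut the stream into at most $B$ blocks of $n$ positions, padding the last block with empty positions. Independently select one uniform position in each block. Run Algorithm 1 on the selected examples, with horizon $B$, budget $B$ and $\Lambda\supseteq[-\ln B,\ln B]$. Postpone each update to the end of its block. Score every other example of the block from the same frozen state, with fresh coins.

The scores in a block are independent of the position selected there. So the selected examples have expected cost $M_\gamma/n$ and expected comparator loss $L_\gamma/n$. Apply Theorem 2 given the selected positions, and then average over the positions. Jensen's inequality gives $M_\gamma/n\le L_\gamma/n+A\sqrt{M_\gamma/n}$, which is the first bound. It implies $\sqrt{M_\gamma}\le\sqrt{L_\gamma}+A\sqrt n$, which gives the second. □

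The F-score can be optimized through a suitable weighted error [14], and for this purpose [19] tries a grid of costs. Corollary 1 replaces these runs by one.

Suppose the stream has $T_+$ positives. For a threshold $\gamma$, let $e_1$ and $e_2$ be the expected numbers of false negatives and false positives. For a comparator with $H_1<T_+$, define

$$F(\gamma)=\frac{2(T_+-e_1)}{2T_+-e_1+e_2},\qquad F_f=\frac{2(T_+-H_1)}{2T_+-H_1+H_0}.$$

**PROPOSITION 1.** *Let $\varepsilon=nA^2/T_+$. At the threshold with $\theta(\gamma)=F_f/2$, the learner of Corollary 1 has*

$$F(\gamma)\ge F_f-2\sqrt{\varepsilon(1-F_f)}-2\varepsilon .$$

**Remark:** This threshold depends on the stream. The scores and the queries do not depend on the threshold.

**PROOF.** At this threshold, the definitions give $L_\gamma=T_+(1-F_f)$ and

$$F_f-F(\gamma)=\frac{2(M_\gamma-L_\gamma)}{2T_+-e_1+e_2}.$$

The denominator is at least $T_+$. Apply the second bound of Corollary 1. □

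## 4. LOWER BOUNDS

The following results apply to every randomized learner, even one that knows $\gamma$.

**THEOREM 3.** *Fix $\gamma$ and let $\sigma^2=\theta(1-\theta)$.*

*(a) Let $U>0$ and $T\ge U^2/\min(\theta,1-\theta)^2$. Even if all labels are revealed, there are a stream in $\mathbb R^T$ and a comparator of scaled norm $U$ for which $M_\gamma\ge T\min(\theta,1-\theta)^2$ and*

$$M_\gamma\ge L_\gamma+U\sqrt{M_\gamma}.$$

*(b) Let $d$ divide $T$, let $U=\sqrt d/2$, and let $B\ge d/(8\sigma^2)$. Suppose a learner makes at most $B$ queries and satisfies $M_\gamma\le L_\gamma+A'\sqrt{M_\gamma}$, with $A'\ge0$, for all streams in $\mathbb R^d$ and all comparators of scaled norm $U$. Then*

$$A'\ge\frac U{12}\sqrt{T/B}.$$

**Remark:** By (a), the coefficient in Theorem 2 is within a factor $1+O(\ln(U+2)/U)$ of the best dimension-free coefficient for a single known cost. By (b), Corollary 1 is optimal up to a constant factor. Part (a) uses the classical orthogonal stream. Part (b) uses Assouad's method [15], and its factor $\sqrt{T/B}$ parallels label-efficient prediction with experts [5].

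**PROOF.** (a) Let $\mathbf x_t=R\mathbf e_t$, and draw independent labels with mean $\theta$. Every prediction has expected cost $\sigma^2$. The quantity $Q=\sum_t(y_t-\theta)^2$ has mean $T\sigma^2$. So some label sequence has

$$M_\gamma\ge Q\ge T\min(\theta,1-\theta)^2\ge U^2.$$

Take $a=U/\sqrt Q\le1$, $b=\theta$ and $\mathbf v=(a/R)\sum_t(y_t-\theta)\mathbf e_t$. This comparator has scaled norm $U$ and $h_t=(1-a)|y_t-\theta|$. Hence $L_\gamma=(1-a)Q=Q-U\sqrt Q$. The claim follows because $x-U\sqrt x$ is increasing for $x\ge U^2$.

(b) Put $\Delta=\sigma\sqrt{d/(32B)}\le\sigma^2/2$, and draw independent uniform signs $\chi_1,\dots,\chi_d$. Present each vector $R\mathbf e_k$ exactly $T/d$ times, with independent labels of mean $\theta+\chi_k\Delta$.

The comparator with $b=1/2$ and $\mathbf v=\sum_k\chi_k\mathbf e_k/(2R)$ has scaled norm $U$. It takes the value $\mathbb I(\chi_k=1)$ at $R\mathbf e_k$. Averaged over streams, its loss is $\bar L\le T\sigma^2$, and each disagreement with it costs the learner an extra $\Delta$ in expectation.

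Let $P_k^\pm$ be the law of the learner's coins and observations given $\chi_k=\pm1$. Let $B_k$ be the number of queries at $R\mathbf e_k$. Since $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$,

$$\mathrm{kl}(\theta+\Delta\,\|\,\theta-\Delta)\le8\Delta^2/\sigma^2=d/(4B).$$

The chain rule, with convexity over the other signs, gives

$$\mathrm{KL}(P_k^+\|P_k^-)\le\frac d{4B}\,\mathrm E[B_k\mid\chi_k=1]\le\frac d{2B}\,\mathrm EB_k .$$

The average over $k$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the total variation distances $\mathrm{TV}_k$ between $P_k^+$ and $P_k^-$ also average at most $1/2$.

A prediction at $R\mathbf e_k$ disagrees with the comparator with probability at least $(1-\mathrm{TV}_k)/2$. So the learner's average cost is $\bar M\ge\bar L+T\Delta/4$.

By the hypothesis and Jensen's inequality, $x=\bar M$ satisfies $x\le\bar L+A'\sqrt x$. Then so does the smaller number $x=\bar L+T\Delta/4$, which is at most $9T\sigma^2/8$. Therefore

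$$A'\ge\frac{T\Delta/4}{\sigma\sqrt{9T/8}}=\frac U{12}\sqrt{T/B}.\qquad\square$$

## 5. CONCLUSIONS

The weighted mistake bound of asymmetric active learning can be sharpened in every term, and the costs need not be fixed before the run. One score and one set of queried labels serve all cost ratios, with the same leading constant as the best learner for a single known cost.

Our guarantees hold in expectation for each threshold, and they use randomized predictions. We have not optimized $\kappa$ or tested the algorithm on data. It remains open whether the term $\ln(U+2)$ can be replaced by a constant.

## APPENDIX

## A. PROOF OF THEOREM 1

**PROOF.** Define

$$\Phi_t=\frac{R^2}{4\delta}\|\mathbf w_t-(1+\delta)\mathbf v\|_2^2,\qquad z_t^*=(1+\delta)f(\mathbf x_t)-\theta\delta .$$

Then $\Phi_0=(1+\delta)^2U^2/(4\delta)$ and $z_t^*-z_t=((1+\delta)\mathbf v-\mathbf w_{t-1})^\top\mathbf x_t$. Let $\Delta_t$ be the expectation of $\Phi_{t-1}-\Phi_t$ given the past. We show that

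$$\Delta_t\ge C_\gamma(q_t,y_t)-(1+\delta)|y_t-\theta|\,h_t .\tag{11}$$

If $q_t=y_t$, there is no cost and no update, so (11) holds. Otherwise, expand the square using (4). Since $\|\mathbf x_t\|_2\le R$ and $\rho_t\ge\pi_t$,

$$\Delta_t\ge(y_t-\theta)(z_t^*-z_t)-\frac{\delta(y_t-\theta)^2}{\pi_t}.$$

If $y_t=1$, then $z_t<1$, and (3) gives $(1-\theta)\delta/\pi_t=(1-\theta)\delta+q_t-z_t$. Since $f(\mathbf x_t)\ge1-h_t$,

$$\Delta_t\ge(1-\theta)\big[(1+\delta)f(\mathbf x_t)-\delta-q_t\big]\ge(1-\theta)\big[1-q_t-(1+\delta)h_t\big].$$

If $y_t=0$, then $z_t>0$, and (3) gives $\theta\delta/\pi_t=\theta\delta+z_t-q_t$. Since $f(\mathbf x_t)\le h_t$,

$$\Delta_t\ge\theta\big[q_t-(1+\delta)f(\mathbf x_t)\big]\ge\theta\big[q_t-(1+\delta)h_t\big].$$

This proves (11). The event $\{t\le T_B\}$ is determined before round $t$. Multiply (11) by its indicator, sum over $t$, and take expectations. The result is

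$$M_\gamma-(1+\delta)L_\gamma\le\Phi_0-\mathrm E\,\Phi_{T_B}\le\frac{(1+\delta)^2}{4\delta}U^2.\qquad\square$$
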